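# A short proof of strong convergence for the contraction-proximal point algorithm with square-summable errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tian and Wang proved that the contraction-proximal point algorithm converges in norm for any maximal monotone operator with a zero in a real Hilbert space. They assume that the proximal parameters are bounded away from zero, that the anchor weights tend to zero and have infinite sum, and that the relative error tolerances are square-summable. We give a short, self-contained proof under the same assumptions. A quadratic penalty inequality on the graph of the operator reduces the theorem to a linear scalar recursion. The proof needs no preliminary bound on the iterates, no subsequence of iterates and no division into cases. It also yields Tian and Wang's second theorem, in which square-summability is replaced by the condition that the squared tolerances divided by the weights tend to zero.

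**MSC:** 47H05; 47J25; 65J15; 90C25

**Keywords:** maximal monotone operator; proximal point algorithm; relative error; quadratic penalty

## 1 Introduction

Let $A:\mathcal H\rightrightarrows\mathcal H$ be a maximal monotone operator on a real Hilbert space, and suppose that the inclusion

$$0\in Ax$$

has a nonempty solution set $S$. The proximal point algorithm of Rockafellar [1] seeks a point of $S$ by repeating the step

$$\tilde x_n=J_{c_n}(x_n+e_n) \tag{1}$$

with $x_{n+1}=\tilde x_n$. Here $c_n>0$, $J_{c_n}=(I+c_nA)^{-1}$, and $e_n$ is an error. Rockafellar allowed errors that are summable, either absolutely or relative to the length of the step. Han and He [2] weakened the relative criterion to

$$\|e_n\|\le\eta_n\|\tilde x_n-x_n\|,\qquad \sum_{n=0}^\infty\eta_n^2<\infty. \tag{2}$$

Even without errors, the iterates may fail to converge in norm [3]. Kamimura and Takahashi [4] and Xu [5] remedied this by following (1) with an averaging step of Halpern type [6]:

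$$x_{n+1}=\lambda_nu+(1-\lambda_n)\tilde x_n, \tag{3}$$

where $u\in\mathcal H$ is a fixed anchor and $\lambda_n\in[0,1]$. The scheme (1), (3) is called the contraction-proximal point algorithm (CPPA). Ceng, Wu and Yao [7] treated it under criterion (2) when $c_n\to\infty$. Tian and Wang [8, Theorem 1] then showed that $(x_n)$ converges in norm to the point $z$ of $S$ nearest to $u$ whenever

(i) $c_n\ge c>0$;

(ii) $\lambda_n\to0$ and $\sum_n\lambda_n=\infty$;

(iii) the errors satisfy (2).

Their second theorem replaces $\sum_n\eta_n^2<\infty$ by $\eta_n^2/\lambda_n\to0$.

Each proof in [8] first bounds the iterates. It then splits into two cases, one handled by a lemma of Xu [5] and the other by a lemma of Maingé [9]. A similar split occurs in later work on the exact algorithm in more general spaces [10, 11]. It can be moved into a lemma on real sequences [12, 13], but that lemma must then be proved and its hypothesis checked along subsequences. The quantitative analysis of a related algorithm in [14] avoids weak compactness and aims at explicit bounds.

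The shortest earlier route known to us avoids Maingé's lemma. We recall it from Wang, Wang and Xu [15] and Cui and Ceng [16], although we have not been able to recheck those texts. Applied to the CPPA, it starts from

$$\|x_{n+1}-z\|^2\le(1-\lambda_n)\|x_n-z\|^2+\lambda_nb_n+M\eta_n^2,$$

where

$$b_n=2\langle u-z,x_{n+1}-z\rangle-\frac{1-\lambda_n}{2\lambda_n}\|\tilde x_n-x_n\|^2.$$

One must first prove that $(x_n)$ is bounded, both to obtain the constant $M$ and to control the inner product. One then shows that $\limsup b_n$ is finite, selects a subsequence attaining it, and proves that $\tilde x_n-x_n$ and $x_{n+1}-x_n$ vanish along that subsequence. Weak compactness and the variational characterization of $z$ give $\limsup b_n\le0$, and Xu's lemma finishes the proof.

In this paper we replace the boundedness argument and the whole analysis of $(b_n)$ by one inequality on the graph of $A$, whose statement and proof do not involve the algorithm. Up to the effect of the error, the proximal step lowers the squared distance to $z$ by a fixed multiple of $\|\tilde x_n-x_n\|^2$. The inequality shows that, for small $\lambda_n$, this gain pays for the pull toward $u$, apart from an arbitrarily small multiple of $\lambda_n$. Section 2 proves the inequality and an elementary fact about real sequences. Section 3 derives both theorems of [8] from a single estimate.

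## 2 Some lemmas

Write $\mathcal G(A)=\{(y,v):v\in Ay\}$. Maximal monotonicity of $A$ means that

$$(y,v)\in\mathcal G(A)\iff\langle y-p,v-q\rangle\ge0\ \text{ for all }(p,q)\in\mathcal G(A). \tag{4}$$

For $c>0$, the resolvent $J_c$ is single-valued and defined on all of $\mathcal H$, and the set $S$ is closed and convex (see [17]). These facts serve only to define the iterates and the nearest-point projection $P_S$. We also use that a bounded sequence in $\mathcal H$ has a weakly convergent subsequence, and that the norm is weakly lower semicontinuous.

From now on, $S\neq\emptyset$, the point $u\in\mathcal H$ is fixed, and $z=P_S(u)$.

The first lemma says that an approximate zero of $A$ cannot be much closer to $u$ than $z$ is. Its proof is the classical convergence argument for the quadratic penalty method, applied to the constraint $v=0$ on $\mathcal G(A)$.

**Lemma 1** *For every $\varepsilon>0$ there is $K>0$ such that*

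$$\|u-z\|^2-\|u-y\|^2\le K\|v\|^2+\varepsilon\quad\text{for all }(y,v)\in\mathcal G(A).$$

*Proof* If this fails for some $\varepsilon>0$, then for each integer $k\ge1$ there is $(y_k,v_k)\in\mathcal G(A)$ with

$$\|u-y_k\|^2+k\|v_k\|^2<\|u-z\|^2-\varepsilon.$$

Hence $v_k\to0$ and $(y_k)$ is bounded. A subsequence of $(y_k)$ converges weakly to some $\hat y$, and $\|u-\hat y\|^2\le\|u-z\|^2-\varepsilon$. For $(p,q)\in\mathcal G(A)$, passing to the limit in $\langle y_k-p,v_k-q\rangle\ge0$ gives $\langle\hat y-p,-q\rangle\ge0$. Thus $\hat y\in S$ by (4), which is impossible because $\hat y$ is closer to $u$ than $z$ is. □

The second lemma is a multiplicative variant of Xu's lemma [5, Lemma 2.5]. We prove it by the standard device of dividing out a convergent product.

**Lemma 2** *Let $s_n\ge0$, $\sigma_n\ge0$ and $\alpha_n\in[0,1]$, with $\sum_n\sigma_n<\infty$ and $\sum_n\alpha_n=\infty$. Suppose that, for every $\varepsilon>0$,*

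$$s_{n+1}\le(1-\alpha_n)(1+\sigma_n)s_n+\varepsilon\alpha_n\quad\text{for all sufficiently large }n.$$

*Then $s_n\to0$.*

*Proof* The products $p_n=\prod_{k<n}(1+\sigma_k)$ lie between $1$ and $\exp(\sum_k\sigma_k)$. Put $t_n=s_n/p_n$ and fix $\varepsilon>0$. Dividing the hypothesis by $p_{n+1}$ gives $t_{n+1}-\varepsilon\le(1-\alpha_n)(t_n-\varepsilon)$ for all $n$ from some $N$ on. Therefore

$$t_n-\varepsilon\le(t_N-\varepsilon)\prod_{k=N}^{n-1}(1-\alpha_k)\longrightarrow0.$$

Since $\varepsilon$ is arbitrary, $t_n\to0$, and so $s_n=p_nt_n\to0$. □

## 3 Convergence analysis

Throughout this section, $x_0\in\mathcal H$ is arbitrary and $(x_n)$ is defined by (1) and (3), with $c_n>0$ and $\lambda_n\in[0,1]$. The tolerances $\eta_n$ are nonnegative.

The next lemma uses Lemma 1 to join two familiar computations. The first, (7) below, is a version of the estimate of Han and He [2] (see also [8, Lemma 6]). The second expands $\|x_{n+1}-z\|^2$ and keeps the negative term containing $\|u-\tilde x_n\|^2$, as is customary for Halpern's iteration in CAT(0) spaces (see Saejung [18]).

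**Lemma 3** *Suppose that $c_n\ge c>0$, that $\lambda_n\to0$, and that $\|e_n\|\le\eta_n\|\tilde x_n-x_n\|$ with $\eta_n\to0$. Then, for every $\varepsilon>0$ and all sufficiently large $n$,*

$$\|x_{n+1}-z\|^2\le(1-\lambda_n)(1+2\eta_n^2)\|x_n-z\|^2+\varepsilon\lambda_n. \tag{5}$$

*Proof* Let $K$ be given by Lemma 1 for $\varepsilon/2$, and let $n$ be so large that

$$\eta_n\le\tfrac18,\qquad 16K\lambda_n\le c_n^2,\qquad \lambda_n\|u-z\|^2\le\tfrac\varepsilon2. \tag{6}$$

Put $d_n=\|\tilde x_n-x_n\|$ and $v_n=(x_n+e_n-\tilde x_n)/c_n$. Then $v_n\in A\tilde x_n$ by (1). Since $0\in Az$, monotonicity gives $\langle v_n,\tilde x_n-z\rangle\ge0$, whence

$$\langle\tilde x_n-x_n,\tilde x_n-z\rangle\le\langle e_n,\tilde x_n-z\rangle\le\eta_nd_n\bigl(\|x_n-z\|+d_n\bigr).$$

Using $2\eta_nd_n\|x_n-z\|\le2\eta_n^2\|x_n-z\|^2+\frac12d_n^2$ and $2\eta_nd_n^2\le\frac14d_n^2$, we obtain

$$
\begin{aligned}
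\|\tilde x_n-z\|^2&=\|x_n-z\|^2-d_n^2+2\langle\tilde x_n-x_n,\tilde x_n-z\rangle\\
&\le(1+2\eta_n^2)\|x_n-z\|^2-\tfrac14d_n^2.
\end{aligned}\tag{7}
$$

Next we expand the convex combination (3), and apply Lemma 1 at $(\tilde x_n,v_n)$ together with the last condition in (6):

$$
\begin{aligned}
\|x_{n+1}-z\|^2
&=(1-\lambda_n)\|\tilde x_n-z\|^2+\lambda_n\|u-z\|^2-\lambda_n(1-\lambda_n)\|u-\tilde x_n\|^2\\
&=(1-\lambda_n)\Bigl[\|\tilde x_n-z\|^2+\lambda_n\bigl(\|u-z\|^2-\|u-\tilde x_n\|^2\bigr)\Bigr]+\lambda_n^2\|u-z\|^2\\
&\le(1-\lambda_n)\Bigl[\|\tilde x_n-z\|^2+\lambda_nK\|v_n\|^2\Bigr]+\varepsilon\lambda_n.
\end{aligned}
$$

Finally, $\|v_n\|\le2d_n/c_n$, so $\lambda_nK\|v_n\|^2\le\frac14d_n^2$ by (6). By (7), the last bracket is therefore at most $(1+2\eta_n^2)\|x_n-z\|^2$. □

The main theorem of Tian and Wang follows at once.

**Theorem 1** ([8, Theorem 1]) *Let $A$ be maximal monotone with $S\ne\emptyset$, and let $u,x_0\in\mathcal H$. Assume that*

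(i) $c_n\ge c>0$;

(ii) $\lambda_n\in[0,1]$, $\lambda_n\to0$ *and* $\sum_n\lambda_n=\infty$;

(iii) $\|e_n\|\le\eta_n\|\tilde x_n-x_n\|$ *and* $\sum_n\eta_n^2<\infty$.

*Then the iterates defined by (1) and (3) satisfy $\|x_n-P_S(u)\|\to0$.*

*Proof* Condition (iii) gives $\eta_n\to0$, so Lemma 3 applies. Now use Lemma 2 with $s_n=\|x_n-z\|^2$, $\alpha_n=\lambda_n$ and $\sigma_n=2\eta_n^2$. □

Their second theorem adapts to relative errors a condition of Boikanyo and Moroşanu [19]. It comes from the same estimate.

**Theorem 2** ([8, Theorem 2]) *Let $A$ be maximal monotone with $S\ne\emptyset$, and let $u,x_0\in\mathcal H$. Assume that*

(i) $c_n\ge c>0$;

(ii) $\lambda_n\in(0,1]$, $\lambda_n\to0$ *and* $\sum_n\lambda_n=\infty$;

(iii) $\|e_n\|\le\eta_n\|\tilde x_n-x_n\|$ *and* $\eta_n^2/\lambda_n\to0$.

*Then the iterates defined by (1) and (3) satisfy $\|x_n-P_S(u)\|\to0$.*

*Proof* Again $\eta_n\to0$. For large $n$ we have $2\eta_n^2\le\lambda_n/2$, and hence $(1-\lambda_n)(1+2\eta_n^2)\le1-\lambda_n/2$. Apply Lemma 3 with $\varepsilon/2$ in place of $\varepsilon$, and then Lemma 2 with $s_n=\|x_n-z\|^2$, $\alpha_n=\lambda_n/2$ and $\sigma_n=0$. □

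**Remark** The argument proves a little more. In both theorems, condition (i) and the condition on $(\eta_n)$ may be weakened to

$$\frac{\lambda_n}{c_n^2}\to0\qquad\text{and}\qquad\sum_{n=0}^\infty\max\Bigl\{\eta_n^2-\frac{\lambda_n}4,\,0\Bigr\}<\infty.$$

Indeed, together with $\lambda_n\to0$ these imply (6) for large $n$, so (5) still holds. With $\sigma_n=2\max\{\eta_n^2-\lambda_n/4,0\}$ we have

$$(1-\lambda_n)(1+2\eta_n^2)\le(1-\lambda_n)(1+\lambda_n/2)(1+\sigma_n)\le(1-\lambda_n/2)(1+\sigma_n),$$

and Lemma 2 applies with $\alpha_n=\lambda_n/2$. This covers, for example, $\lambda_n=(n+2)^{-1}$, $c_n=(n+2)^{-1/3}$ and $\eta_n=\frac12(n+2)^{-1/2}$, which satisfy the hypotheses of neither theorem.
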